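\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\textbf{Asymptotic Normality of the Plug-in Optimal ROC Cutoff:\\
A Short Proof by a Single Residual Bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A diagnostic cutoff chosen to minimise expected misclassification cost is
computed from fitted distributions and is therefore subject to sampling
error. De Paula, Mouri\~no and Dias Domingues showed that the plug-in
cutoff is consistent and asymptotically normal. They assume a monotone
likelihood ratio that crosses the cost--prevalence ratio, a continuously
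differentiable estimating function with nonzero slope at the optimum, and
an asymptotically normal parameter estimator. Their proof rests on the
implicit function theorem and the delta method.

We prove the same theorem, under the same assumptions, without the
implicit function theorem. The estimating function is evaluated at an
explicit linear prediction of the cutoff, where its first-order terms
cancel. A lower bound on its slope then places a root next to the
prediction. This one inequality gives the existence of the local root, its
derivative with respect to the parameter, and its linear expansion, from
which consistency and normality follow together. Only elementary calculus
and the basic rules for stochastic convergence are used.
\end{abstract}

\noindent\textbf{Keywords:} ROC curve; optimal cutoff; estimating equation;
residual bound; asymptotic inference.

\section{Introduction}
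\label{sec:introduction}

A laboratory that reports a continuous marker as positive or negative has
to fix a threshold. The best choice depends on how common the disease is
and on the harm done by each kind of error. It also depends on the marker
distributions, which must be estimated. A reported threshold should thus
come with a measure of its precision.

The criterion of \citet{youden1950} gives sensitivity and specificity the
same weight. Minimising expected cost leads instead to a point where the
slope of the receiver operating characteristic (ROC) curve equals a ratio
of costs and prevalences \citep{metz1978}; inference for such thresholds
was studied by \citet{skaltsa2010}, among others. \citet{depaula2026}
treat this problem for scale mixtures of skew-normal (SMSN) distributions.
Their main result, Theorem~5.13, gives the consistency, asymptotic
normality and asymptotic variance of the plug-in cutoff. They combine the
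implicit function theorem with the delta method, a route described in
general form by \citet{benichou1989}.

Several more elementary routes are known. The implicit function theorem
for one equation can be proved by Dini's method, in three stages:
existence and uniqueness, continuity, and differentiability
\citep[Theorem~1]{oliveira2013}. The classical treatment of estimating
equations is similar, with consistency established before the equation is
expanded \citep{cramer1946}. For monotone equations, \citet{huber1964}
reads the limit law of the root from the sign of the estimating function.
For convex criteria, \citet{hjort1993} obtain consistency and normality
together by comparing the estimator with the minimiser of an approximating
quadratic.

We give a proof in which the three analytic stages become one. We write
down the expected linear approximation to the cutoff and check how nearly
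it solves the estimating equation. The residual is of smaller order than
the parameter error, and an increasing function with slope at least
$\kappa$ has a zero within $|\text{residual}|/\kappa$ of the trial point,
provided its domain extends that far. No property of the root has to be
known beforehand.

The ingredients are not new. The bound of error by residual over slope is
standard in numerical root finding, and estimates of this kind underlie
the stability theory of solution mappings
\citep{robinson1980,dontchev2009}. Comparison with an explicit approximant
is the idea expounded by \citet{hjort1993}, and theirs is the closest
statistical argument known to us. What we contribute is the reduction of
the cutoff theorem to one evaluation of the estimating function.

Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:cutoff}
states and proves the theorem, and then relates the local root to the
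global minimiser of the fitted risk. Section~\ref{sec:discussion} compares
the proof with the earlier ones.

\section{Diagnostic model and notation}
\label{sec:setup}

Group $k=0$ is non-diseased and group $k=1$ is diseased. In group $k$,
which has known prevalence $\pi_k>0$, the marker has density
$f_k(\cdot\,;\theta_k)$ and distribution function
$F_k(\cdot\,;\theta_k)$. The parameter
$\theta=(\theta_0^\top,\theta_1^\top)^\top$ ranges over an open set
$\Theta\subset\mathbb R^p$. Its true value is $\theta^*$, and $\hat\theta$
is an estimator based on $n$ observations. The densities may be SMSN, but
their form plays no part in the proof.

A marker value above $c\in\mathcal C=[a,b]$ is declared positive. With
costs $\lambda_0>0$ for a false positive and $\lambda_1>0$ for a false
negative, the risk and the estimating function are
\begin{align*}
R(c;\theta)&=\lambda_1\pi_1F_1(c;\theta_1)
            +\lambda_0\pi_0\bigl[1-F_0(c;\theta_0)\bigr],\\
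\varphi(c,\theta)&=\lambda_1\pi_1f_1(c;\theta_1)
            -\lambda_0\pi_0f_0(c;\theta_0).
\end{align*}
We write $\Lambda(c;\theta)=f_1(c;\theta_1)/f_0(c;\theta_0)$ for the
likelihood ratio and $\tau=\lambda_0\pi_0/(\lambda_1\pi_1)$ for the
cost--prevalence ratio.

From probability we need only the continuous mapping theorem and Slutsky's
lemma \citep[Chapter~2]{vaart1998}, in the following forms. Continuous
maps preserve convergence in distribution. If $X_n\xrightarrow{P}x$ and
$h$ is measurable and continuous at the constant $x$, then
$h(X_n)\xrightarrow{P}h(x)$. If $X_n\xrightarrow{d}X$ and
$Y_n\xrightarrow{P}0$, then $X_n+Y_n\xrightarrow{d}X$ and
$X_nY_n\xrightarrow{P}0$.

\section{Optimal cutoff estimation under misclassification costs}
\label{sec:cutoff}

\subsection{Existence, uniqueness and global optimality under MLR}

The first assumption is the monotone likelihood ratio (MLR) condition. We
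need it only at the true parameter.

\begin{itemize}
\item[(A1)] At $\theta=\theta^*$, both densities are continuous and
positive on $(a,b)$, the ratio $\Lambda$ is strictly increasing there, and
\[
\lim_{c\downarrow a}\Lambda(c;\theta^*)<\tau
<\lim_{c\uparrow b}\Lambda(c;\theta^*).
\]
\end{itemize}

This identifies the target of estimation, as in Proposition~5.7 of
\citet{depaula2026}. We include the short argument, which is essentially
theirs.

\begin{proposition}[\textbf{The population cutoff}]
\label{prop:population}
Under \textup{(A1)}, $\varphi(\cdot,\theta^*)$ has exactly one zero $c^*$
in $(a,b)$. It is negative on $(a,c^*)$ and positive on $(c^*,b)$, and
$c^*$ is the only minimiser of $R(\cdot\,;\theta^*)$ on $\mathcal C$.
\end{proposition}

\begin{proof}
On $(a,b)$ we have $\varphi=\lambda_1\pi_1f_0\,(\Lambda-\tau)$. The last
factor is continuous and increases strictly from negative to positive
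values, which gives the zero and the signs. Hence
$R(c;\theta^*)-R(c^*;\theta^*)=\int_{c^*}^{c}\varphi(t,\theta^*)\,dt>0$
for all $c\in\mathcal C\setminus\{c^*\}$.
\end{proof}

\subsection{Regularity conditions}

The other hypotheses of the theorem of \citet{depaula2026} are these.

\begin{itemize}
\item[(A2)] $\varphi$ is continuously differentiable near
$(c^*,\theta^*)$.
\item[(A3)] $s:=\partial_c\varphi(c^*,\theta^*)\neq0$.
\item[(A4)] $Z_n:=\sqrt n\,(\hat\theta-\theta^*)\xrightarrow{d}
\mathcal N(0,\Sigma)$.
\end{itemize}

The signs in Proposition~\ref{prop:population} force $s\ge0$, so that
$s>0$. We put
\[
g=\nabla_\theta\varphi(c^*,\theta^*),\qquad m=-g/s .
\]

\subsection{Consistency and asymptotic normality}

\begin{theorem}[\textbf{Consistency and asymptotic normality};
\citealp{depaula2026}]
\label{thm:main}
Assume \textup{(A1)--(A4)}. There are an open interval $I\subset(a,b)$
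containing $c^*$ and an open ball $\mathcal U$ centred at $\theta^*$ such
that, for each $\theta\in\mathcal U$, the equation $\varphi(c,\theta)=0$
has exactly one solution $c^*(\theta)$ in $I$. This solution satisfies
$c^*(\theta^*)=c^*$ and is differentiable at $\theta^*$, with
\begin{equation}
\label{eq:gradient}
\nabla_\theta c^*(\theta^*)
=-\frac{\nabla_\theta\varphi(c^*,\theta^*)}
       {\partial_c\varphi(c^*,\theta^*)} .
\end{equation}
Let $\hat c$ be any random variable equal to $c^*(\hat\theta)$ whenever
$\hat\theta\in\mathcal U$. Then:
\begin{enumerate}
\item $\hat c\xrightarrow{P}c^*$;
\item $\sqrt n\,(\hat c-c^*)\xrightarrow{d}\mathcal N(0,V)$, where
\begin{equation}
\label{eq:variance}
V=\nabla_\theta c^*(\theta^*)^\top\Sigma\,\nabla_\theta c^*(\theta^*)
 =\frac{[\nabla_\theta\varphi(c^*,\theta^*)]^\top\Sigma\,
        [\nabla_\theta\varphi(c^*,\theta^*)]}
       {[\partial_c\varphi(c^*,\theta^*)]^2}.
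\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{The residual bound.}
Choose $I$ and $\mathcal U$ so that $\varphi$ is continuously
differentiable and $\partial_c\varphi\ge s/2$ on $I\times\mathcal U$. For
$\theta$ near $\theta^*$, define the linear prediction and its scaled
residual by
\[
L(\theta)=c^*+m^\top(\theta-\theta^*),\qquad
e(\theta)=\frac2s\,\bigl|\varphi(L(\theta),\theta)\bigr| .
\]
At $\theta^*$, the map $\theta\mapsto\varphi(L(\theta),\theta)$ has value
$0$ and gradient $sm+g=0$. Thus $e(\theta)=o(\|\theta-\theta^*\|)$, and we
may shrink $\mathcal U$ so that $L(\theta)\pm e(\theta)\in I$ throughout
$\mathcal U$. For $\theta\in\mathcal U$, the mean value theorem gives
\[
\varphi(L-e,\theta)\le\varphi(L,\theta)-\tfrac s2e\le0
\le\varphi(L,\theta)+\tfrac s2e\le\varphi(L+e,\theta),
\]
where $L=L(\theta)$ and $e=e(\theta)$. Being continuous and strictly
increasing on $I$, the function $\varphi(\cdot,\theta)$ therefore has
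exactly one zero $c^*(\theta)$ there, and
\begin{equation}
\label{eq:key}
\bigl|c^*(\theta)-c^*-m^\top(\theta-\theta^*)\bigr|
\le e(\theta)=o(\|\theta-\theta^*\|).
\end{equation}
This says that $c^*(\theta^*)=c^*$ and $\nabla_\theta c^*(\theta^*)=m$,
which is~\eqref{eq:gradient}.

\medskip\noindent
\textit{Substitution of the estimator.}
Let $\rho(\theta)=e(\theta)/\|\theta-\theta^*\|$ on
$\mathcal U\setminus\{\theta^*\}$, and $\rho=0$ elsewhere. By (A4),
$\hat\theta\xrightarrow{P}\theta^*$, so $P(\hat\theta\in\mathcal U)\to1$
and $\rho(\hat\theta)\xrightarrow{P}0$. When $\hat\theta\in\mathcal U$,
\eqref{eq:key} reads
\[
\bigl|\sqrt n\,(\hat c-c^*)-m^\top Z_n\bigr|\le\|Z_n\|\,\rho(\hat\theta),
\]
and the right side tends to $0$ in probability. Slutsky's lemma gives
$\sqrt n\,(\hat c-c^*)\xrightarrow{d}\mathcal N(0,m^\top\Sigma m)$, which
is statement~2. Multiplying by $n^{-1/2}$ gives statement~1.
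\end{proof}

\begin{remark}[The definition of the estimator]
\label{rem:definition}
The map $c^*(\cdot)$ is measurable, because for $x\in I$ the set
$\{\theta\in\mathcal U:c^*(\theta)<x\}
=\{\theta\in\mathcal U:\varphi(x,\theta)>0\}$ is open.
\citet{depaula2026} define $\hat c$ as the unique root of
$\varphi(\cdot,\hat\theta)$ in a neighbourhood of $c^*$. The choice of
neighbourhood does not matter. With probability tending to one, any fixed
neighbourhood contains $c^*(\hat\theta)$, and a root that is unique there
must then equal $c^*(\hat\theta)$. If $V=0$, the law $\mathcal N(0,V)$ is
the point mass at zero, and the proof is unchanged.
\end{remark}

\begin{remark}[Local regularity]
\label{rem:regularity}
Theorem~5.5 of \citet{depaula2026} asserts that $c^*(\cdot)$ is
continuously differentiable near $\theta^*$. The proof above does not need
this, but yields it. The residual bound used only a zero of the
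continuously differentiable function $\varphi$ at which
$\partial_c\varphi>0$. It can be repeated at $(c^*(\theta),\theta)$ for
each $\theta\in\mathcal U$, inside $I\times\mathcal U$, and by uniqueness
it produces the same root. So $c^*(\cdot)$ is differentiable on
$\mathcal U$, with the continuous gradient
$-\nabla_\theta\varphi(c^*(\theta),\theta)/
\partial_c\varphi(c^*(\theta),\theta)$.
\end{remark}

\subsection{From the local root to the fitted risk minimiser}

Theorem~\ref{thm:main} is now proved in full. As a complement, we check
that its local root is the optimal cutoff of the fitted model, even if
that model does not have a monotone likelihood ratio. The argument is the
usual one for the stability of a unique minimiser on a compact set.

\begin{proposition}[\textbf{Global optimality of the local root}]
\label{prop:global}
Assume \textup{(A1)--(A3)}, and let $R$ be jointly continuous on
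$\mathcal C\times\Theta$. For all $\theta$ sufficiently near $\theta^*$,
the root $c^*(\theta)$ is the only minimiser of $R(\cdot\,;\theta)$ on
$\mathcal C$. If \textup{(A4)} also holds, statements~1 and~2 of
Theorem~\ref{thm:main} apply to any measurable minimiser of
$R(\cdot\,;\hat\theta)$ on $\mathcal C$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:population}, $R(c;\theta^*)>R(c^*;\theta^*)$ on
the compact set $\mathcal C\setminus I$. Joint continuity and compactness
give $R(c;\theta)>R(c^*;\theta)$ on that set for all $\theta$ near
$\theta^*$. On $I$, which contains $c^*$, the derivative of
$R(\cdot\,;\theta)$ is $\varphi(\cdot,\theta)$, negative before
$c^*(\theta)$ and positive after it. This proves the first claim. Under
(A4), a minimiser of $R(\cdot\,;\hat\theta)$ therefore equals $\hat c$
with probability tending to one.
\end{proof}

The continuity hypothesis holds in the skew-normal and skew-$t$ models.
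Their densities are pointwise continuous in the parameter, so Scheff\'e's
lemma makes $F_k(c;\theta_k)$ continuous in $\theta_k$ uniformly in $c$.

\section{Conclusions}
\label{sec:discussion}

The limit theorem for the plug-in cutoff follows from
inequality~\eqref{eq:key} and Slutsky's lemma. The gain over earlier
arguments can be described by the steps that are no longer needed.

The proof of \citet{depaula2026} imports the implicit function theorem
from \citet[Theorem~9.28]{rudin1976}, where it is derived from the inverse
function theorem and the contraction principle. It then treats
consistency, the expansion and the gradient one after another. Here none
of those three theorems is used, and a single inequality supplies all
three conclusions.

The arguments in the style of Dini and Cram\'er expand $\varphi$ at the
unknown root. They must first construct the root, then show that it tends
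to $c^*$, and then solve for an increment that appears in its own
remainder. We expand at $L(\theta)$, which is explicit. The remainder
involves $\theta$ alone, so there is no preliminary continuity or
consistency step and nothing to solve for.

The sign argument of \citet{huber1964} and the convexity argument of
\citet{hjort1993} also avoid a separate consistency step. The former
computes limiting probabilities at each point $c^*+t/\sqrt n$. The latter
uses one lemma on uniform convergence of convex functions and another on
nearness of minimisers. Both deliver probabilistic conclusions, so the
derivative~\eqref{eq:gradient} requires a further argument. The residual
bound uses one function value and includes the derivative.

\subsection*{Limitations and extensions}

The proof relies on the cutoff being a real number, since it uses the
order of the line. As in the original theorem, the prevalences are known,
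and asymptotic normality of $\hat\theta$ is assumed. We make no claim
about when maximum likelihood satisfies (A4) in a given SMSN model. The
degenerate case $s=0$ is not covered.

Condition (A1) enters the proof of Theorem~\ref{thm:main} only to provide
an interior zero and the sign of $s$. Replacing $\varphi$ by $-\varphi$ if
necessary, the same proof applies at any interior zero satisfying (A2) and
(A3), although such a zero need not minimise the risk.

\end{document}
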